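# Layer Dropping with Cached Activations: Update Less, Save a Fourth Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Drop-Muon saves computation by freezing early layers and reusing their activations. If the smoothness constants of the first $i$ layers are $\kappa$ times smaller than the largest constant $L$, its analysis cuts the work in layer $i$ by a factor of $\kappa$. We determine how much of this saving survives on a dataset of $n$ examples, where one update of an early layer makes all $n$ stored activations stale. For individually smooth nonconvex losses with initial gap $\Delta$, and for small $\varepsilon$, the minimax numbers of per-example passes through layer $i$ needed to reach gradient norm $\varepsilon$ are

$$
\Theta\Big(\min\Big\{\frac n\kappa,\frac{\sqrt n}{\kappa^{1/4}}\Big\}\frac{L\Delta}{\varepsilon^2}\Big)\ \text{forward},\qquad
\Theta\Big(\min\Big\{\frac n\kappa,\frac{\sqrt n}{\kappa^{1/2}}\Big\}\frac{L\Delta}{\varepsilon^2}\Big)\ \text{backward}.
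$$

The constants are absolute. The lower bounds cover randomized methods with unlimited caches. The upper bounds come from a variant of Drop-Muon that uses stale activations as control variates. Thus full-batch Drop-Muon is optimal for a layer exactly when $\kappa\gtrsim n^{2/3}$. Below that threshold, the best possible saving over full-network training is $\kappa^{1/4}$. The saving disappears if the cache holds at most a quarter of the dataset.

## 1 Introduction

Gruntkowska et al. (2025) proposed Drop-Muon, which draws a random cutoff at each iteration and updates only the layers from the cutoff onward. Their cost model credits this with two savings. Backpropagation stops at the cutoff, and the forward pass restarts from stored activations. Optimizing the distribution of the cutoff, they find that each layer should be visited at a rate proportional to the largest smoothness constant at or before it.

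That calculation uses exact gradients. On a dataset, the natural competitor is a variance-reduced method, which needs only about $\sqrt n$ examples per step. Combining the two ideas creates a conflict. Variance reduction draws new examples, while caching helps only on examples that have already passed through the current early layers. This leads to our question:

> *What is the largest saving that layer dropping and activation caching can deliver to any method?*

We answer it for each layer, up to absolute constants. Forward and backward passes obey different laws, and the forward pass is the bottleneck.

### 1.1 Background

We minimize
$$
f(X)=\frac1n\sum_{j=1}^n f_j(X),\qquad X=[X_1,\dots,X_b],
$$
where the matrix $X_i$ holds the weights of layer $i$. Norms are Frobenius norms, and the starting point is $X^0=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

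**Assumption 1.1.** $f(X^0)-\inf f\le\Delta$.

**Assumption 1.2 (layer-wise smoothness).** Each $f_j$ is continuously differentiable, and there are $L_1,\dots,L_b>0$ such that for all $j,X,\Gamma$,
$$
|f_j(X+\Gamma)-f_j(X)-\langle\nabla f_j(X),\Gamma\rangle|\le\sum_{i=1}^b\frac{L_i}{2}\|\Gamma_i\|^2 .
$$

Define
$$
L=\max_iL_i,\qquad \kappa_i=\frac{L}{\max_{l\le i}L_l},\qquad K_\varepsilon=\frac{L\Delta}{\varepsilon^2},
$$
so that $\kappa_1\ge\dots\ge\kappa_b=1$.

Assumption 1.2 implies the smoothness assumption of Gruntkowska et al. with $L^0_{i,S}=L_i$. For these constants, their optimal cutoff $s$ satisfies $\mathbb P(s\le i)=1/\kappa_i$. Their guarantee then amounts to $O(nK_\varepsilon/\kappa_i)$ per-example passes through layer $i$.

Our results are expressed through the rates
$$
\mu_i=\min\Big\{\frac n{\kappa_i},\frac{\sqrt n}{\kappa_i^{1/4}}\Big\},\qquad
\nu_i=\min\Big\{\frac n{\kappa_i},\frac{\sqrt n}{\kappa_i^{1/2}}\Big\}.
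$$
Both are nondecreasing in $i$, and $\nu_i\le\mu_i$.

## 2 The Algorithm

Our method, Cache-Drop, keeps the cutoff distribution and the normalized steps of Drop-Muon and changes its gradient estimator. We describe it in the variables $\sqrt{L/\kappa_i}\,X_i$, in which every $\nabla f_j$ is 1-Lipschitz.

The method stores the activations of all $n$ examples at an *anchor* $Z=[Z_1,\dots,Z_b]$. Given a base radius $t$, layer $l$ may drift from its anchor by
$$
r_l=\mu_lt\ \ \text{if }\kappa_l<n^{2/3},\qquad r_l=0\ \ \text{otherwise}.
$$
Write $X^{[l]}=[Z_1,\dots,Z_l,X_{l+1},\dots,X_b]$. An evaluation at $X^{[l]}$ needs no forward pass through layers $1,\dots,l$.

For a layer $i$ with $\kappa_i<n$, let $\bar l_i$ be the number of layers $l$ with $\mu_l<\nu_i$. Then $\bar l_i<i$, and
$$
\nabla_if_j(X)=\underbrace{\nabla_if_j(X^{[\bar l_i]})}_{\varphi_j^{i,0}(X)}
+\sum_{l=1}^{\bar l_i}\underbrace{\big(\nabla_if_j(X^{[l-1]})-\nabla_if_j(X^{[l]})\big)}_{\varphi_j^{i,l}(X)} .\tag{1}
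$$
Terms with $r_l=0$ vanish and are omitted. For each remaining term, a *tracker* $M_{i,l}$ estimates $\frac1n\sum_j\varphi_j^{i,l}$. Batches are sampled uniformly with replacement, with the following parameters.

| Tracker | Anchors used | Reset probability $p$ | Reset batch | Increment batch size |
|---|---|---|---|---|
| $M_{i,0}$ | $Z_1,\dots,Z_{\bar l_i}$ | $\nu_i/n$ | the full dataset | $\lceil8b^3\nu_i\rceil$ |
| $M_{i,l}$, $l\ge1$ | $Z_1,\dots,Z_l$ | $1/\mu_l$ | size $\lceil2b^2\mu_l^2\rceil$ | $\lceil8b^3\mu_l\rceil$ |

**Algorithm 1 (Cache-Drop).** Set $Z=X^0$, fill the cache, and compute all trackers exactly. For $k=0,\dots,K-1$:

1. Draw $s^k$ with $\mathbb P(s^k\le i)=1/\kappa_i$. Leave the layers $i<s^k$ unchanged.
2. For $i\ge s^k$, let $M_i=\sum_lM_{i,l}$ if $\kappa_i<n$, and compute $M_i=\nabla_if(X^k)$ otherwise. Set $X_i^{k+1}=X_i^k-t_iM_i/\|M_i\|$, where $t_i=t\sqrt{\kappa_i}$ and $0/0=0$.
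3. For each $l$ with $\|X_l^{k+1}-Z_l\|>r_l$, set $Z_l=X_l^{k+1}$ and refill the cache from layer $l$ onward.
4. Update each tracker. If one of its anchors changed, recompute it exactly. Otherwise, with probability $p$, replace it by the reset-batch mean of $\varphi_j(X^{k+1})$. With probability $1-p$, add the increment-batch mean of $\varphi_j(X^{k+1})-\varphi_j(X^k)$.

Return a uniformly random $\hat X\in\{X^0,\dots,X^{K-1}\}$.

The fourth root arises from a balance. If layer $l$ may drift by $\varrho t$, refilling the cache costs about $n/(\varrho\sqrt{\kappa_l})$ forward passes per iteration. Correcting for the drift costs about $\varrho$. These agree at $\varrho=\sqrt n/\kappa_l^{1/4}$.

## 3 Cost Model

We apply the accounting of Gruntkowska et al. to individual examples. A query $(j,X,s)$ with $1\le s\le b+1$ returns $f_j(X)$ and $\nabla_if_j(X)$ for all $i\ge s$. It is charged as follows.

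1. **Backward pass.** Layer $i$ is charged if $i\ge s$.
2. **Forward pass.** Layer $i$ is charged unless the activation indexed by $(j,X_1,\dots,X_i)$ was stored by an earlier query.

Let $N_i^\leftarrow$ and $N_i^\rightarrow$ be the resulting totals. Stored activations only save work: a method learns about the objective through the answers to its queries. Unless stated otherwise, the cache is unlimited.

A method is *valid* if it returns $\hat X$ with $\mathbb E\|\nabla f(\hat X)\|\le\varepsilon$ on every instance satisfying Assumptions 1.1 and 1.2. It may be randomized and adaptive, and it knows all constants. Its number of queries must have a finite bound independent of the dimension, but that bound may be arbitrarily large.

In units of $K_\varepsilon$, the counts for layer $i$ are as follows.

| | Forward | Backward |
|---|---|---|
| Full-batch Drop-Muon | $n/\kappa_i$ | $n/\kappa_i$ |
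| Full-network PAGE (Li et al., 2021) | $\sqrt n$ | $\sqrt n$ |
| **Minimax (this paper)** | $\min\{n/\kappa_i,\ \sqrt n/\kappa_i^{1/4}\}$ | $\min\{n/\kappa_i,\ \sqrt n/\kappa_i^{1/2}\}$ |

Our **contributions** are:

1. **A fourth-root lower bound for forward passes**, valid even if backward passes are free (Theorem 4.3).
2. **A square-root lower bound for backward passes**, valid even if forward passes are free (Theorem 4.2).
3. **One method attaining both bounds**, storing $n$ activations per layer (Theorem 4.1).
4. **A memory requirement.** A cache for $n/4$ examples saves at most a constant factor in forward passes (Theorem 4.4).

## 4 Pass Complexity of Progressive Training

All theorems are proved in the Appendix.

### 4.1 Pass Complexity – Upper Bounds

**Theorem 4.1.** Let Assumptions 1.1 and 1.2 hold and let $K_\varepsilon\ge1$. Run Algorithm 1 with $t=\varepsilon/(5b\sqrt L)$ and $K=\lceil10bK_\varepsilon\rceil$. Then $\mathbb E\sum_i\|\nabla_if(\hat X)\|\le\varepsilon$ in the original variables. Layer $i$ is active in $K/\kappa_i$ iterations in expectation, and
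$$
\mathbb EN_i^\rightarrow\le Cb^6(n+\mu_iK_\varepsilon),\qquad
\mathbb EN_i^\leftarrow\le Cb^6(n+\nu_iK_\varepsilon).
$$

The dependence on depth can be reduced by merging consecutive layers, which preserves Assumption 1.2 with the largest constant of each group.

- For a given $i$, the groups $\{1,\dots,i\}$ and $\{i+1,\dots,b\}$ give both bounds for layer $i$ with an absolute constant.
- Grouping by $\lfloor\log_2\kappa_i\rfloor$ gives the bounds for all layers at once, with $b$ replaced by the number of groups $B\le\min\{b,1+\log_2\kappa_1\}$.

### 4.2 Pass Complexity – Lower Bounds

**Theorem 4.2.** Fix a layer $i$ and suppose $\nu_iK_\varepsilon\ge Cn$. For every valid method there is an instance on which $\mathbb EN_i^\leftarrow\ge c\,\nu_iK_\varepsilon$.

**Theorem 4.3.** Fix a layer $i$ and suppose $\mu_iK_\varepsilon\ge Cn$. For every valid method there is an instance on which the expected number of distinct tuples $(j,X_1,\dots,X_i)$ queried is at least $c\,\mu_iK_\varepsilon$. In particular, $\mathbb EN_i^\rightarrow\ge c\,\mu_iK_\varepsilon$.

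The difficulty in Theorem 4.3 is reuse. After moving the early layers, a method could cache a small pool of examples and train the later layers on it indefinitely. Our instance prevents this by recording, in the weights of a later layer, which examples have been used. At each stage, any sufficiently large batch of *unused* examples reveals a descent direction, while used examples reveal nothing new. Progress on the pool stalls until it contains half the dataset. The early layers must then move again.

**Theorem 4.4.** Suppose $\sqrt nK_\varepsilon\ge Cn$. For every valid method that stores activations of at most $n/4$ examples at any time, there is an instance on which $\mathbb EN_i^\rightarrow\ge c\sqrt nK_\varepsilon$ for all $i$.

### 4.3 Cost Optimization

Let one pass through layer $i$ cost $c_i>0$, so that the total cost is $\sum_ic_i(N_i^\rightarrow+N_i^\leftarrow)$.

**Corollary 4.5.** Suppose $\nu_1K_\varepsilon\ge Cn$. For every $i$, the minimax values of $\mathbb EN_i^\rightarrow$ and $\mathbb EN_i^\leftarrow$ are $\Theta(\mu_iK_\varepsilon)$ and $\Theta(\nu_iK_\varepsilon)$. The minimax expected total cost lies between
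$$
\frac cBK_\varepsilon\sum_ic_i\mu_i\qquad\text{and}\qquad CB^6K_\varepsilon\sum_ic_i\mu_i .
$$

*Proof.* Only the lower bound on total cost remains. Choose the dyadic group with the largest $\sum_lc_l\mu_l$, and apply Theorem 4.3 to its first layer $i$. Distinct tuples at layer $i$ remain distinct at later layers, and $\mu_l\le2\mu_i$ within the group. ∎

The guarantee of full-batch Drop-Muon for layer $i$ can therefore be improved by the factor $\max\{1,\sqrt n/\kappa_i^{3/4}\}$, and by no more. For $\kappa_i\le n^{2/3}$, the optimal saving over full-network variance reduction is $\kappa_i^{1/4}$. At $\kappa_i=\sqrt n$, Cache-Drop beats both Drop-Muon and PAGE by a factor of order $n^{1/8}$.

## 5 Prior Work on Layer Freezing and Finite Sums

**Freezing and caching.** Szlendak et al. (2024) introduced randomized progressive training. Gruntkowska et al. (2025) developed the layer-wise version and the cost model used here, and their optimality statements compare upper bounds across sampling distributions. Systems such as Egeria (Wang et al., 2023) cache the outputs of frozen layers. Chen, Zhu and Song (2018) used old activations as control variates in graph networks.

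**Variance reduction.** Our trackers are PAGE estimators (Li et al., 2021), which build on SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Telescoping over several reference points appears in Zhou, Xu and Gu (2018). In (1), the reference points differ by layer.

**Lower bounds.** Fang et al. (2018) proved the $\sqrt n$ lower bound under mean-square smoothness, and Peng, Tang and Jia (2026) closed the gap under individual smoothness. The case $\kappa_i=1$ of our total count is thus known. Placing such an instance in an early layer gives $\sqrt nK_\varepsilon/\kappa_i$ passes, which Theorem 4.3 exceeds by a factor of up to $\sqrt n$. Chen et al. (2026) allow samples to be revisited, in a model without layers.

**Borrowed tools.** We use chains with flat gates and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020). Restricting the noise to the active link follows Arjevani et al. (2023). Feldman (2016) used exponentially many directions to make a sample overfit. Lemma D.3 combines Moreau-type envelopes with the inequality known in sparse approximation as the exact recovery condition (Tropp, 2004). We prove the versions we need.

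## 6 Discussion

The lower bounds also hold in Muon's geometry. The hard functions can be made to depend only on the first row of each matrix. Assumption 1.2 then holds in the spectral norm, and the nuclear and Frobenius norms of each layer's gradient agree. Our upper bound is proved only for Frobenius norms.

The results concern dimension-free black-box complexity, and the instance for Theorem 4.3 has dimension at least exponential in $n$. They do not exclude better methods for particular architectures. We also leave open the exact dependence of the total cost on $B$, and smoothness constants that depend on the active set.

---

# Appendix

Scalar functions act entrywise on vectors, and $x_\pm=\max\{\pm x,0\}$. Dropping the example index $j$ from a function means averaging over $j$. Dots denote derivatives along a line. For functions with Lipschitz gradient, second derivatives along a line are understood almost everywhere.

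We fix three smooth monotone functions:

- a cutoff $\chi$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$;
- a gate $G$, equal to $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$;
- a function $\theta$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$.

## A Convergence Results – Proof of Theorem 4.1

**Tracking error.** Put $a=t_i/b$ for $M_{i,0}$, and $a=t/b$ for $M_{i,l}$ with $l\ge1$. We show that each tracker has mean-square error $e_k\le a^2$.

A reset has mean-square error at most $a^2/2$. It is exact for $l=0$, and for $l\ge1$ we have $\|\varphi_j^{i,l}\|\le\|X_l-Z_l\|\le\mu_lt$.

For fixed anchors, $\varphi_j^{i,l}$ is 2-Lipschitz. Also,
$$
\mathbb E\|X^{k+1}-X^k\|^2\le\sum_it_i^2/\kappa_i=bt^2.
$$
An increment therefore adds variance at most $4bt^2$ divided by its batch size. In both rows of the table this is at most $pa^2/2$; the first row uses $\nu_i^2=n/\kappa_i$. An exact recomputation sets the error to zero. Hence
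$$
e_{k+1}\le pa^2/2+(1-p)e_k+pa^2/2,
$$
and the claim follows by induction. Each $M_i$ is exact or a sum of at most $b$ trackers, so $\mathbb E\|M_i-\nabla_if(X^k)\|\le t_i$.

**Descent.** Smoothness gives
$$
f(X^{k+1})\le f(X^k)+\sum_{i\ge s^k}\Big(-t_i\|\nabla_if(X^k)\|+2t_i\|M_i-\nabla_if(X^k)\|+\tfrac12t_i^2\Big).
$$
The cutoff $s^k$ is independent of $X^k$ and the current trackers. Taking expectations and telescoping,
$$
\mathbb E\sum_i\kappa_i^{-1/2}\|\nabla_if(\hat X)\|\le\frac{\Delta}{Kt}+\frac52bt\le\frac{\varepsilon}{\sqrt L}.
$$
Gradients in the original variables are larger by the factor $\sqrt{L/\kappa_i}$. This proves the accuracy claim.

**Counting passes.** If $r_l>0$, layer $l$ travels more than $r_l$ between anchor changes. The expected number of changes is then at most $Kt_l/(\kappa_lr_l)=K\mu_l/n$. If $r_l=0$, it is at most $K/\kappa_l=K\mu_l/n$. Including exact recomputations, the expected work per iteration is as follows.

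| Source | Queries | Forward through layers | Backward through layers |
|---|---|---|---|
| Refill at layer $l$ | $\le\mu_l$ | $\ge l$ | none |
| Exact $M_i$, $\kappa_i\ge n$ | $n/\kappa_i=\mu_i=\nu_i$ | $\ge i$ | $\ge i$ |
| $M_{i,0}$ | $\le Cb^3\nu_i$ | $>\bar l_i$ | $\ge i$ |
| $M_{i,l}$, $1\le l\le\bar l_i$ | $\le Cb^3\mu_l$ | $\ge l$ | $\ge i$ |

The second row uses $Z_l=X_l$ for $l\le i$. By definition, $\nu_i\le\mu_l$ for $l>\bar l_i$, and $\mu_l<\nu_i$ for $l\le\bar l_i$. So each source charges any layer $l'$ at most $Cb^3\mu_{l'}$ forward and $Cb^3\nu_{l'}$ backward passes per iteration.

There are $O(b^2)$ sources and $K\le11bK_\varepsilon$ iterations. Initialization takes $O(b^2n)$ queries. ∎

## B From Arbitrary Methods to Span Methods

A *core* is a family
$$
F_j(x,y)=\omega\|x\|^2+\|y\|^2+\psi_j(x,y),\qquad j\in[n],
$$
on finite-dimensional spaces, where $\omega\ge1$ and each $\psi_j$ is bounded with bounded Lipschitz gradient. We will place $x$ in an early layer and $y$ in the least smooth layer.

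A *$\tau$-span run* is a sequence of queries $(j,x,y)$ followed by an output $(x,y)$. Every query returns $\nabla_y\psi_j(x,y)$, and queries called *deep* also return $\nabla_x\psi_j(x,y)$. In every query and in the output, $x$ must lie within distance $\tau$ of the span of the $x$-gradients returned earlier. The same is required of $y$.

Let $O_1,O_2$ be independent, uniformly random isometric embeddings of the two spaces into $\mathbb R^d$. Define the *lift*
$$
\hat F_j(X,Y)=\omega\|X\|^2+\|Y\|^2+\chi\big(\|(X,Y)\|/R_0\big)\,\psi_j(O_1^\top X,O_2^\top Y).
$$
For all sufficiently large $R_0$, depending only on the core:

- **(L1)** The cutoff adds at most $\|(\dot X,\dot Y)\|^2$ to the bound on second derivatives.
- **(L2)** $\hat F(0)=F(0)$ and $\hat F\ge\min\{0,\inf F\}$.
- **(L3)** In the ball of radius $R_0$, we have $O_1^\top\nabla_X\hat F=\nabla_xF$ and $O_2^\top\nabla_Y\hat F=\nabla_yF$. Outside it, $\|\nabla\hat F\|\ge R_0$.

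**Lemma B.1.** Fix a core, $R_0$, $\tau>0$ and $Q<\infty$. Let $d$ be large enough, and consider any method making at most $Q$ queries to the lift. Discard queries and outputs of norm above $2R_0$. With probability at least $0.9$, the images $(O_1^\top X,O_2^\top Y)$ of the remaining ones form a $\tau$-span run, whose deep queries are those requesting $\nabla_X$.

*Proof.* Discarded queries reveal nothing about $O_1,O_2$. Condition on $O_2$ and the method's random seed, and treat the output as a last query.

After query $k$, reveal $O_1^\top X_k$. If the query is deep, also reveal $O_1g_k$, where $g_k$ is the corresponding $\nabla_x\psi_j$. These data determine the answer.

Let $S_k$ be the span of the earlier vectors $X_l$ and $O_1g_l$. Rotations fixing $S_k$ pointwise preserve the history, so they preserve the conditional law of $O_1$. Let $\xi_k$ be the normalized component of $X_k$ orthogonal to $S_k$, or zero if there is none. By this invariance,
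$$
\mathbb E\|O_1^\top\xi_k\|^2\le\frac{\dim(x)}{d-2Q}.
$$
Put $\eta=\min\{\frac12,\tau/(4R_0)\}$. For large $d$, Markov's inequality gives $\sum_k\|O_1^\top\xi_k\|^2\le\eta^2$ with probability at least $0.95$.

By induction, $X_k=O_1g+X'$, where $g$ is in the span of the earlier $g_l$ and $X'$ is in the span of $\xi_1,\dots,\xi_k$. The nonzero $\xi_l$ are orthonormal, so on the event above $\|O_1^\top X'\|\le\eta\|X'\|$. The vectors $X'$ and $X_k$ have the same component orthogonal to the range of $O_1$. Thus $\|X'\|\le2\|X_k\|\le4R_0$, and $\|O_1^\top X_k-g\|\le\tau$.

The same argument applies to $Y$. ∎

## C Hard Instance – Backward Passes

Fix $1\le E\le\sqrt n$ and an integer $T\ge1$. Let $x=(x_1,\dots,x_T)$ with $x_r\in\mathbb R^n$, and let $y\in\mathbb R^T$. Take $\omega=1$, $s_0=1$, and
$$
s_r=\frac1n\sum_{j=1}^n\arctan(\sqrt n\,x_{r,j}),
$$
$$
\psi_j=-20\sum_{r=1}^T\Big[G(s_{r-1})(2+\arctan y_r)+G(y_r)\sqrt nE\arctan\frac{x_{r,j}}E\Big].
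$$

**Lemma C.1.**

(a) $|\ddot\psi_j|\le C\sqrt nE\,(\|\dot x\|^2/E^2+\|\dot y\|^2)$. Moreover, $F(0)\le0$ and $F\ge-CT$.

(b) The output of a $0.1$-span run with fewer than $Tn/4$ deep queries has $\|\nabla F\|\ge c$.

*Proof.* (a) The gradient and Hessian of $s_r$ have norms at most $C$. The second derivative of summand $r$ is therefore at most
$$
C\Big(\|\dot x_{r-1}\|^2+\sqrt nE\,\dot y_r^2+\sqrt n\,|\dot y_r\dot x_{r,j}|+\tfrac{\sqrt n}E\dot x_{r,j}^2\Big)
$$
in absolute value. Summing and using $E\le\sqrt n$ gives the first claim.

The average $A_r=\frac E{\sqrt n}\sum_j\arctan(x_{r,j}/E)$ satisfies $-\|(x_r)_-\|\le A_r\le\|x_r\|$. Hence $F\ge\sum_r(\|x_r\|^2-20\|x_r\|-80)\ge-CT$. Clearly $F(0)\le0$.

(b) We first show that $\|\nabla F\|\le c$ implies $s_T\ge1$, for small $c$. Let $e_{r,j}=\partial F/\partial x_{r,j}$. By monotonicity,
$$
e_{r,j}\le2x_{r,j}-\frac{20\,G(y_r)}{\sqrt n\,(1+x_{r,j}^2)}.\tag{2}
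$$
In particular, $\|(x_r)_-\|\le c/2$. Suppose $s_{r-1}\ge1$. Then
$$
-c\le\frac{\partial F}{\partial y_r}\le2y_r-\frac{20}{1+y_r^2}+Cc.
$$
Since $2y-20/(1+y^2)\le-2$ for $y\le1$, we get $y_r>1$.

Now (2) gives $x_{r,j}\ge2/\sqrt n-|e_{r,j}|/2$ when $|x_{r,j}|\le2$. This inequality is trivial when $x_{r,j}>2$, and $x_{r,j}<-2$ is impossible. Thus $s_r\ge\arctan2-c/2\ge1$, which completes the induction.

Next, follow a span run with a state $(r,P)$, where $P\subseteq[n]$ and $|P|<n/4$, starting from $(1,\emptyset)$. The invariant is that all returned gradients are supported on
$$
y_1,\dots,y_r,\qquad x_1,\dots,x_{r-1},\qquad (x_{r,j})_{j\in P}.
$$
At the next query, $s_{r'}\le\pi/8+0.1<\frac12$ for $r'\ge r$, and $y_{r'}\le0.1$ for $r'>r$. All summands after the $r$th vanish near this point.

So the only new coordinate that example $j$ can reveal is $x_{r,j}$, and only in a deep query. In that case add $j$ to $P$, and move to $(r+1,\emptyset)$ if $|P|\ge n/4$. With fewer than $Tn/4$ deep queries, the run ends with $r\le T$, and its output has $s_T<\frac12$. ∎

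## D Hard Instance – Forward Passes

Fix $1\le E\le n^{1/3}$ and put $m=\sqrt{n/E}$. Then $E\le m$ and $m^2\le n\le m^3$.

### D.1 Recording a Batch

Let $J\subseteq[n]$ with $|J|\ge n/2$ be a set of available examples. Let $u_j$, $j\in J$, be the columns of
$$
U=(m^2I+\mathbf 1\mathbf 1^\top)^{1/2}\in\mathbb R^{J\times J},
$$
and put $u_j=0$ for $j\notin J$. The mean $\bar u=U\mathbf1/n$ has $\|\bar u\|^2\le2$, and
$$
\|U\beta\|^2=m^2\|\beta\|^2+(\mathbf1^\top\beta)^2 .\tag{3}
$$

Let $\mathcal C_J=\{S\subseteq J:|S|\ge c_0m^2\}$, for an absolute constant $c_0\le\frac12$ chosen below. The variables are
$$
v=(z,w,W)\in\mathcal V_J=\mathbb R^J\times\mathbb R^J\times\mathbb R^{\mathcal C_J}.
$$
This space has a basis of labeled *atoms*. The vectors $u_j$ in the $z$-part and $e_j$ in the $w$-part have label $\{j\}$. The vector $e_S$ in the $W$-part has label $S$. Let $\mathcal V_J(P)$ be the span of the atoms whose labels are contained in $P$. We identify $W_+$ with $(0,0,W_+)$.

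**Lemma D.1.** There are functions $q_j^J:\mathcal V_J\to\mathbb R$, $j\in[n]$, such that:

(a) Each $q_j^J$ vanishes for $\|v\|\ge C$ and has $Cm$-Lipschitz gradient. The average satisfies $|q^J|\le C$ and $\|\nabla_Wq^J\|\le C$.

(b) If $j\in P$, then $\nabla q_j^J$ maps $\mathcal V_J(P)$ into itself.

(c) For all $v$ and all $\Lambda\ge2$, $\ \|2v-2\Lambda W_++\nabla q^J(v)\|\ge c$.

*Proof.* Steps 1 and 2 build two couplings. The first copies the coefficients of $z$ into $w$. The second converts $w$ into weights on subsets.

**Step 1: from $z$ to $w$.** Let $A=200m$, $\delta=1/(10\sqrt n)$ and $g(\beta)=\sqrt{\beta+\delta^2}-\delta$. Define
$$
D(z,w)=\min_{\beta\ge0}\Big\{\tfrac A2\|z-U\beta\|^2-\tfrac12\|(w+g(\beta))_+\|^2\Big\}-\min_{\beta\ge0}\tfrac A2\|z-U\beta\|^2+\tfrac12\|w_+\|^2 .
$$

*Smoothness.* The function $g$ is concave with $0\le g'\le5\sqrt n$. So the Hessian of $\frac12(w_j+g(\beta_j))_+^2$ in $(\beta_j,w_j)$ is at most $\operatorname{diag}(50n,2)$. Also,
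$$
\tfrac A2\|z-U\beta\|^2+\tfrac A2\|z\|^2=A\|z-\tfrac12U\beta\|^2+\tfrac A4\|U\beta\|^2,
$$
and the last term has Hessian at least $100m^3I\succeq100nI$.

The first objective therefore becomes jointly convex after adding $\frac A2\|(z,w)\|^2$, and it is strongly convex in $\beta$. For fixed $\beta$, it becomes concave after subtracting $\frac A2\|(z,w)\|^2$. Both properties pass to the minimum over $\beta$, which thus has $A$-Lipschitz gradient. It follows that $\nabla D$ is $Cm$-Lipschitz.

Let $\beta^*$ and $\beta^0$ be the two minimizers, and write $g^*=g(\beta^*)$ and $z=U\alpha$. Then
$$
\nabla_zD=AU(\beta^0-\beta^*),\qquad\nabla_wD=w_+-(w+g^*)_+ .\tag{4}
$$
The optimality conditions for $\beta^*$ are
$$
A\big(m^2(\beta_j-\alpha_j)+\mathbf1^\top(\beta-\alpha)\big)\ge(w_j+g(\beta_j))_+\,g'(\beta_j),\tag{5}
$$
with equality when $\beta_j>0$. For $\beta^0$, the right side is replaced by zero.

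*Mass.* Put $s^*=\mathbf1^\top(\beta^*-\alpha)$ and $s^0=\mathbf1^\top(\beta^0-\alpha)$. By (5),
$$
\beta_j^*\ge(\alpha_j-s^*/m^2)_+,\qquad\beta_j^0=(\alpha_j-s^0/m^2)_+.
$$
If $s^0<0$, then $\beta^0>\alpha$ entrywise, a contradiction. If $s^*<s^0$, then $\beta^*\ge\beta^0$, again a contradiction. Hence
$$
\mathbf1^\top\beta^*\ge\mathbf1^\top\beta^0\ge\mathbf1^\top\alpha .\tag{6}
$$

*Support.* Suppose $\alpha$ and $w$ are supported on $P$, and minimize over $\beta\ge0$ supported on $P$. Summing (5) over $j\in P\cap J$ gives $\mathbf1^\top(\beta-\alpha)\ge0$. This is exactly condition (5) for $j\notin P$. So $\beta^*$ is supported on $P$, and the same argument applies to $\beta^0$. By (4), $\nabla D$ preserves $\mathcal V_J(P)$.

*Growth.* Write $D=\Xi-\Xi'$, where
$$
\Xi=\tfrac A2\big(\|z-U\beta^*\|^2-\|z-U\beta^0\|^2\big),\qquad\Xi'=\tfrac12\|(w+g^*)_+\|^2-\tfrac12\|w_+\|^2.
$$
The projection inequality and the optimality of $\beta^*$ give
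$$
\tfrac A2\|U\beta^*-U\beta^0\|^2\le\Xi\le\Xi'\le\|g^*\|\|w\|+\tfrac12\|g^*\|^2 .
$$
We have $\|U\beta^0\|\le\|z\|$ and $\|g^*\|^2\le\mathbf1^\top\beta^*\le\|U\beta^*\|$. Therefore
$$
\|g^*\|^2\le\|U\beta^*\|\le C(1+\|v\|).\tag{7}
$$
Complementary slackness gives
$$
\langle\nabla_zD,z\rangle=2\Xi-\sum_j(w_j+g_j^*)_+\,g'(\beta_j^*)\beta_j^*.
$$
Since $g'(\beta)\beta\le g(\beta)$ and $\|\nabla_wD\|\le\|g^*\|$, we obtain
$$
|D|\le C(1+\|v\|)^{3/2},\qquad\langle\nabla D,(z,w)\rangle\ge-C(1+\|v\|)^{3/2}.\tag{8}
$$

**Step 2: from $w$ to $W$.** For a constant $\gamma\in(0,1]$ chosen below, define
$$
\Phi_S(w)=\prod_{j\in S}\sin(\gamma mw_j)\prod_{j\in J\setminus S}\cos(\gamma mw_j),\qquad S\in\mathcal C_J .
$$
This is a coordinate projection of the unit vector $\bigotimes_j(\cos\gamma mw_j,\sin\gamma mw_j)$. Differentiating one factor rotates it by a right angle and multiplies it by $\gamma m\dot w_j$. Products with different sets of rotated factors are orthogonal. Hence
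$$
\|\Phi\|\le1,\qquad\|\dot\Phi\|\le m\|\dot w\|,\qquad\|\ddot\Phi\|\le\sqrt3\,m^2\|\dot w\|^2 .
$$

Let
$$
H(W)=\sqrt{\|W_-\|^2+m^{-2}}-\sqrt{\|W_+\|^2+m^{-2}} .
$$
Its gradient is $2m$-Lipschitz, entrywise nonpositive, and supported on the support of $W$. Moreover, $|H(W)|\le\|W\|$ and
$$
\frac{\|W\|}{\sqrt{\|W\|^2+m^{-2}}}\le\|\nabla H(W)\|\le\sqrt2 .\tag{9}
$$

**Step 3: definition, and parts (a) and (b).** With $\eta=1/400$ and a constant $R$ chosen below, set
$$
p_j(v)=-\langle u_j,z\rangle+D(z,w)+\eta\sum_\pm H\big(W\pm\Phi(w)/m\big),\qquad q_j^J=\chi(\|v\|/R)\,p_j .
$$
The sum involving $H$ has gradient of norm at most $C$, and this gradient is $Cm$-Lipschitz. Together with Step 1 and $\|u_j\|\le2m$, this proves (a).

Let $v\in\mathcal V_J(P)$. Then $\Phi_S(w)=0$ unless $S\subseteq P$. For $S\subseteq P$ and $i\notin P$, we have $\partial\Phi_S/\partial w_i=0$. So the gradient of the $H$-terms lies in $\mathcal V_J(P)$. The same holds for $\nabla D$, for $u_j$ with $j\in P$, and for the gradient of the cutoff, which is parallel to $v$. This proves (b).

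**Step 4: part (c).** Let $\mathcal G=2v-2\Lambda W_++\nabla q^J(v)$ and $v^\flat=(z,w,-|W|)$. We have $\langle2v-2\Lambda W_+,v^\flat\rangle\ge2\|v\|^2$. By (8),
$$
\langle\mathcal G,v^\flat\rangle\ge2\|v\|^2-C(1+\|v\|)^{3/2},
$$
where $C$ does not depend on $R,\gamma,c_0$. Fix $R$ so that this gives $\|\mathcal G\|\ge1$ for $\|v\|\ge R$.

Now let $\|v\|\le R$, and assume $\|\mathcal G\|\le1/100$, since otherwise we are done.

The $z$-part of $\mathcal G$ is $U\big(2\alpha-\mathbf1/n+A(\beta^0-\beta^*)\big)$. By (3), (6) and $|J|\ge n/2$, we get $\mathbf1^\top\beta^*\ge\mathbf1^\top\alpha\ge1/5$. The identity $\beta=g^2+2\delta g$ gives $1/5\le\|g^*\|^2+\|g^*\|/5$. Combining this with (3) and (7),
$$
\|g^*\|\ge\tfrac13,\qquad\|(g^*)^2\|\le\|\beta^*\|\le C/m .
$$

For scalars $w$ and $g\ge0$,
$$
|2w+w_+-(w+g)_+|\ge|w-g/2|,
$$
as one checks on the ranges $w\ge0$, $-g\le w\le0$ and $w\le-g$. The $w$-part of $\mathcal G$ therefore yields $\|w-g^*/2\|\le1/100+3\eta\le1/56$. Using $|\sin s-s|\le s^2/2$,
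$$
\|\sin(\gamma mw)\|\ge\gamma m\big(\tfrac16-C\gamma-\tfrac1{56}\big)\ge\gamma m/8
$$
for a sufficiently small absolute $\gamma$. Set $c_0=\gamma^2/128$.

Form a random set $S$ by including each $j\in J$ independently with probability $\sin^2(\gamma mw_j)$. Its expected size is $\bar s\ge2c_0m^2$. The Paley–Zygmund inequality gives
$$
\|\Phi(w)\|^2=\mathbb P(|S|\ge c_0m^2)\ge\frac{\bar s}{4(\bar s+1)}\ge c .
$$

Finally, the $W$-part of $\mathcal G$ is the sum of the entrywise nonpositive vectors $2W-2\Lambda W_+$ and $\eta\nabla H(W\pm\Phi/m)$. One of the two points $W\pm\Phi/m$ has norm at least $\|\Phi\|/m$. By (9), $\|\mathcal G\|\ge\eta\|\Phi\|/\sqrt2\ge c$. ∎

### D.2 Chaining the Records

**The tree.** Nodes are sequences $\sigma=(S_1,\dots,S_k)$, with label $\operatorname{lab}(\sigma)=\bigcup_lS_l$. The root is the empty sequence. Put
$$
J_\sigma=[n]\setminus\operatorname{lab}(\sigma)\ \ \text{if }|\operatorname{lab}(\sigma)|<n/2,\qquad J_\sigma=[n]\ \ \text{otherwise}.
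$$
The children of $\sigma$ are the sequences $(\sigma,S)$ with $S\in\mathcal C_{J_\sigma}$. Every node at depth $d_0=\lceil n/(2c_0m^2)\rceil\le CE$ has a label of size at least $n/2$.

**The levels.** The core has $T$ phases. Each consists of one *trunk level* followed by $d_0$ *tree levels*. Number all levels consecutively by $k$. Level $k$ has a variable $v^k$, a signal $W^k$, a weight $\omega_k$ and functions $h_{k,j}$.

- The trunk level of phase $r$ has a scalar variable $v^k=x_r$, and
$$
W^k=x_r-\tfrac14,\qquad\omega_k=E,\qquad h_{k,j}=-E(2+\arctan x_r).
$$
- The $l$th tree level of a phase has $v^k=(v_\sigma)$, with one $v_\sigma\in\mathcal V_{J_\sigma}$ for each node of depth $l-1$. Their $W$-parts together form $W^k$, indexed by the nodes of depth $l$. Set $\omega_k=1$ and
$$
a=\frac{W_+^{k-1}}{\|W_+^{k-1}\|},\qquad h_{k,j}=\sum_{\sigma:\,a_\sigma>0}a_\sigma^2\,q_j^{J_\sigma}(v_\sigma/a_\sigma).
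$$
For $l=1$, the vector $a$ is the scalar $1$, attached to the root.

Let $x=(x_1,\dots,x_T)$, and let $y$ collect all tree variables. Define
$$
\rho_k=\|W_+^k\|^2,\qquad G_k=G(\rho_k),\qquad\pi_k=(1-G_k)\prod_{l<k}G_l,
$$
$$
\psi_j=\sum_k\big(\pi_kh_{k,j}-\Lambda\omega_k\theta(\rho_k)\big),\qquad F_j=E\|x\|^2+\|y\|^2+\psi_j,
$$
where $\Lambda\ge2$ is a large absolute constant. A term $\pi_kh_{k,j}$ is zero when $\rho_{k-1}\le\frac12$, so $a$ is needed only where it is defined.

An atom in $v_\sigma$ now carries its original label joined with $\operatorname{lab}(\sigma)$. Let $V(r,P)$ be the span of all atoms of phases before $r$, together with the atoms of phase $r$ whose labels are contained in $P$.

**Lemma D.2.**

(a) Each $\psi_j$ is bounded and has a bounded, $Cm$-Lipschitz gradient. The average satisfies $|\psi|\le CTE$.

(b) If some $\rho_k<1$, then $\|\nabla_xF\|\ge cE$ or $\|\nabla_yF\|\ge c$.

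(c) Suppose that
$$
|P|<n/2,\qquad x_{r'}\le\tfrac14\ \text{ for all }r'>r,\qquad\big(j\in P\ \text{ or }\ x_r\le\tfrac12\big).\tag{10}
$$
Then, for every $y\in V(r,P)$, we have $\nabla_y\psi_j\in V(r,P)$ and $\partial\psi_j/\partial x_{r'}=0$ for all $r'>r$.

*Proof.* (a) Write $q=q_j^{J_\sigma}$. For scalar $a>0$, the gradient of $a^2q(v/a)$ in $(a,v)$ is $a\,\Theta(v/a)$, where
$$
\Theta(\xi)=\big(2q(\xi)-\langle\nabla q(\xi),\xi\rangle,\ \nabla q(\xi)\big).
$$
The map $\Theta$ is $Cm$-Lipschitz and vanishes for $\|\xi\|\ge C$. After extension by zero to $a\le0$, the gradient $a\,\Theta(v/a)$ is $Cm$-Lipschitz and has norm at most $Cma_+$.

Let $\mathcal S(a,v)$ be the sum of these functions over the nodes of a level. It is separable, so its gradient is $Cm$-Lipschitz. When $\|a\|=1$, both $|\mathcal S|$ and $\|\nabla\mathcal S\|$ are at most $Cm$. The chain rule gives
$$
\nabla_{v^k}h_{k,j}=\nabla_v\mathcal S,\qquad
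\nabla_{W^{k-1}}h_{k,j}=\frac{(I-aa^\top)\nabla_a\mathcal S}{\|W_+^{k-1}\|}.\tag{11}
$$
Hence $|h_{k,j}|,|\dot h_{k,j}|,|\ddot h_{k,j}|\le Cm$ along unit-speed lines, wherever $\rho_{k-1}>\frac14$. The same bounds hold at trunk levels, because $E\le m$.

It remains to control the weights $\pi_k$, whose sum is at most $1$. Put $d_l=\|\dot W^l\|$, so that $\sum_ld_l^2\le1$. Since $1-G\ge0$ has bounded second derivative, $|G'|\le C\sqrt{1-G}$. Thus
$$
|\dot G_l|\le Cd_l\sqrt{1-G_l},\qquad|\ddot G_l|\le Cd_l^2.
$$
The $\pi_k$ are multi-affine in the $G_l$, and for $l<l'$,
$$
\sum_k\Big|\frac{\partial\pi_k}{\partial G_l}\Big|\le2\prod_{i<l}G_i,\qquad
\sum_k\Big|\frac{\partial^2\pi_k}{\partial G_l\partial G_{l'}}\Big|\le2\prod_{i<l',\,i\ne l}G_i .
$$
Consider independent trials with success probabilities $G_i$. Summing over the position of the first failure, or of the first two failures, gives
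$$
\sum_l(1-G_l)\prod_{i<l}G_i\le1,\qquad\sum_{l<l'}(1-G_l)(1-G_{l'})\prod_{i<l',\,i\ne l}G_i\le1 .
$$
Cauchy–Schwarz now yields $\sum_k|\dot\pi_k|+\sum_k|\ddot\pi_k|\le C$. So $\sum_k\pi_kh_{k,j}$ and its first two derivatives are bounded by $Cm$.

The terms $\omega_k\theta(\rho_k)$ involve disjoint variables and have bounded, $CE$-Lipschitz gradients. Finally, $|h_k|\le C\omega_k$ and $\sum_k\omega_k\le CTE$, which gives $|\psi|\le CTE$.

(b) Let $k$ be the first level with $\rho_k<1$. We show that $\|\nabla_{v^k}F\|\ge c\,\omega_k$.

Suppose first that $\rho_k\le\frac12$. Then $\pi_k=1$ and $G(\rho_k)=G'(\rho_k)=0$, so
$$
\nabla_{v^k}F=\omega_k(2v^k-2\Lambda W_+^k)+\nabla_{v^k}h_k .
$$
At a trunk level this equals
$$
E\Big(2x_r-2\Lambda(x_r-\tfrac14)_+-\frac1{1+x_r^2}\Big)\le-E/3.
$$
At a tree level, apply Lemma D.1(c) to $v_\sigma/a_\sigma$. The block of each node with $a_\sigma>0$ has norm at least $ca_\sigma$, and $\|a\|=1$.

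Suppose next that $\frac12<\rho_k<1$, and differentiate in the direction $W_+^k$. This leaves $h_{k+1}$ unchanged. We have $\|\nabla_{W^k}h_k\|\le C\omega_k$ and $h_k\ge-C\omega_k$. Also, $h_l\le C$ at every level, since the trunk functions are negative. The derivative of $\sum_l\pi_lh_l$ with respect to $G_k$ is therefore at most $C\omega_k$.

Since $G'\ge0$, the directional derivative of $F$ is at most $(C-\Lambda)\omega_k$, with $C$ independent of $\Lambda$. Choose $\Lambda\ge C+1$.

(c) For a tree level, $\nabla\rho_k=2W_+^k$ lies in $V(r,P)$. For a trunk level of a phase after $r$, it is zero. This handles all derivatives of $\pi_k$ and $\theta(\rho_k)$.

It remains to consider the terms $\pi_k\nabla h_{k,j}$. Those of earlier phases, and the trunk term of phase $r$, involve only unrestricted variables. The last signal of phase $r$ is zero because $|P|<n/2$, so the terms of later phases vanish.

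If $x_r\le\frac12$, the tree terms of phase $r$ vanish too. Otherwise $j\in P$. Only nodes with $\operatorname{lab}(\sigma)\subseteq P$ have $a_\sigma>0$, so (11) and Lemma D.1(b) complete the proof. ∎

### D.3 Tolerating Small Errors

Lemma D.2(c) applies to points exactly in $V(r,P)$. We now extend it to nearby points.

Let $\ell=Cm$ be the Lipschitz constant in Lemma D.2(a). For $\lambda>0$, let
$$
\mathcal Q=\{e:\ |\langle u,e\rangle|\le\lambda\ \text{ for every atom }u\}.
$$
This compact convex set shrinks to $\{0\}$ as $\lambda\to0$. Define
$$
\tilde\psi_j(x,y)=\min_{e\in\mathcal Q}\big\{\psi_j(x,y+e)+\ell\|y+e\|^2\big\}-\min_{e\in\mathcal Q}\ell\|y+e\|^2 .
$$

**Lemma D.3.** Let $\lambda\le1$ be small enough, and put $\tau=\lambda/(2m(n+1))$. Parts (a) and (b) of Lemma D.2 hold with $\tilde\psi_j$ in place of $\psi_j$. Part (c) holds for all $y$ within distance $\tau$ of $V(r,P)$.

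*Proof.* After adding $\ell\|x\|^2$, each minimum is the infimal convolution of a convex $3\ell$-smooth function with the indicator of a convex set. Each is therefore convex and $3\ell$-smooth, so $\nabla\tilde\psi_j$ is $3\ell$-Lipschitz.

Let $e^*$ and $e^0$ be the unique minimizers. Then
$$
\psi_j(x,y+e^*)\le\tilde\psi_j(x,y)\le\psi_j(x,y+e^0),
$$
$$
\nabla\tilde\psi_j(x,y)=\nabla\psi_j(x,y+e^*)+2\ell\,(0,e^*-e^0).\tag{12}
$$
Values and gradients thus converge uniformly to those of $\psi_j$ as $\lambda\to0$. This gives (a) and (b).

Let $\Pi$ be the orthogonal projection onto $V=V(r,P)$, and let $\|y-\Pi y\|\le\tau$. We claim that $e\in\mathcal Q$ implies $e'=\Pi(y+e)-y\in\mathcal Q$.

For an atom $u\in V$, we have $\langle u,e'\rangle=\langle u,e\rangle$. For an atom $u\notin V$, the projection $\Pi u$ is zero unless $u$ is a $z$-atom. In that case, let $u_i$, $i\in I$, be the atoms of the same $z$-block that lie in $V$. By (3),
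$$
\Pi u=\frac1{m^2+|I|}\sum_{i\in I}u_i .
$$
In either case, $|\langle u,e'\rangle|\le\lambda n/(n+1)+2m\tau=\lambda$. This proves the claim.

Under (10), the function $\psi_j(x,\cdot)+\ell\|\cdot\|^2$ is convex and its gradient preserves $V$. Its value at any point is therefore at least its value at the projection of that point onto $V$. By the claim and uniqueness, $y+e^*\in V$. Likewise $y+e^0\in V$. Now (12) and Lemma D.2(c) give the result. ∎

**Lemma D.4.** Consider a $\tau$-span run on the core with functions $\tilde\psi_j$. Either its output has $\|\nabla_xF\|\ge cE$ or $\|\nabla_yF\|\ge c$, or both of the following hold:

1. The run queries at least $Tn/2$ distinct pairs $(j,x)$.
2. It has $T$ disjoint time intervals, in each of which it queries at least $n/2$ distinct examples.

*Proof.* Maintain a state $(r,P)$ with $|P|<n/2$, starting from $(1,\emptyset)$. The invariant is that all returned $y$-gradients lie in $V(r,P)$, and all returned $x$-gradients are supported on $x_1,\dots,x_r$. The next query $(j,x,y)$ then has $x_{r'}\le\tau\le\frac14$ for $r'>r$.

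Call the query *productive* if $x_r>\frac12$ and $j\notin P$. In that case add $j$ to $P$, and move to $(r+1,\emptyset)$ if $|P|\ge n/2$. As long as the updated phase is at most $T$, the query satisfies (10) for the updated state. Lemma D.3 then preserves the invariant.

If the run ends with $r\le T$, the last signal of its output has norm at most $\tau$. Lemma D.2(b), as extended by Lemma D.3, gives the first alternative.

Otherwise each of the $T$ phases contains at least $n/2$ productive queries. Within a phase, these have distinct indices $j$. Productive queries in phases $r<r'$ have different $x$, since $x_{r'}\le\frac14$ in the first and $x_{r'}>\frac12$ in the second. ∎

## E Proofs of Theorems 4.2–4.4

Choose the core and parameters as follows.

| | Core | $E$ | $\ell_0$ | $\vartheta$ |
|---|---|---|---|---|
| Theorem 4.2 | Appendix C | $\min\{\sqrt{\kappa_i},\sqrt n\}$ | $\sqrt nE$ | $1$ |
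| Theorem 4.3 | Appendix D.3 | $\min\{\sqrt{\kappa_i},n^{1/3}\}$ | $m=\sqrt{n/E}$ | $E$ |

Lift the core as in Appendix B, with $R_0\ge E$ and with $Q$ equal to the method's query bound. In the second case, also replace the argument $X$ by $X/E$. By (L1) and (L2), in both cases,
$$
|\ddot{\hat F}_j|\le C\ell_0\big(\|\dot X\|^2/E^2+\|\dot Y\|^2\big),\qquad\hat F(0)-\inf\hat F\le CT\vartheta .
$$
By (L3) and Lemmas B.1, C.1 and D.4, with probability at least $0.9$, either the output has $\|\nabla\hat F\|\ge c$ or the relevant count is at least $Tn/4$. This count is the number of deep queries in the first case and the number of distinct pairs $(j,X)$ in the second.

Fix these constants $c,C$, and set
$$
L'=\frac{E^2L}{\kappa_i}\le L,\qquad\lambda_0=\frac{3C\ell_0\varepsilon}{cL'},\qquad f_j=\frac{3\varepsilon\lambda_0}{c}\,\hat F_j(\cdot/\lambda_0).
$$
These functions have smoothness constants $L/\kappa_i$ in $X$ and $L'$ in $Y$. The gradient threshold becomes $3\varepsilon$, and the initial gap is at most $C'T\vartheta\ell_0\varepsilon^2/L'$ for an absolute $C'$.

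Place $X$ in a layer $l\le i$ with $L_l=L/\kappa_i$, and place $Y$ in a layer with constant $L$. If these layers coincide, place the two vectors side by side. Assumption 1.2 holds. Every deep query passes backward through layer $i$, and distinct pairs $(j,X)$ give distinct tuples $(j,X_1,\dots,X_i)$.

Take $T=\lfloor L'\Delta/(C'\vartheta\ell_0\varepsilon^2)\rfloor$, so that Assumption 1.1 holds. Direct substitution gives
$$
\frac{nL'\Delta}{\vartheta\ell_0\varepsilon^2}=
\begin{cases}
\sqrt n\,EK_\varepsilon/\kappa_i=\nu_iK_\varepsilon&\text{for Theorem 4.2},\\[2pt]
\sqrt n\,E^{3/2}K_\varepsilon/\kappa_i=\mu_iK_\varepsilon&\text{for Theorem 4.3}.
\end{cases}
$$
The hypotheses of the theorems ensure $T\ge1$. Hence $Tn$ is at least a constant multiple of the displayed quantity.

A valid method has $\mathbb P(\|\nabla f(\hat X)\|\ge3\varepsilon)\le1/3$. The count therefore reaches $Tn/4$ with probability above $1/2$, over the method and the embeddings. Some fixed pair of embeddings has expected count at least $Tn/8$. This proves Theorems 4.2 and 4.3.

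For Theorem 4.4, use the second construction with $i=b$, so that $Tn\ge c\sqrt nK_\varepsilon$. With probability above $1/2$, the run has the $T$ intervals of Lemma D.4. At the start of each interval, at most $n/4$ examples have a stored activation. So at least $n/4$ of the examples queried in that interval must pass forward through every layer. Fixing the embeddings as before completes the proof. ∎
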